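# The relaxation complexity of 0-1 sets is not computable

Claude

*Autonomous unpublished manuscript*

**Abstract**

A robust constraint stands for one linear inequality per scenario, and one may ask how few inequalities define the same integer points. This least number is the relaxation complexity of Kaibel and Weltge, whose computability has been an open question. We prove that it is not computable, for real as well as for rational inequalities. This holds for explicitly listed subsets of $\{0,1\}^n$ when $n$ varies, and for finite sets of integer points in one large fixed dimension. We also consider a robust constraint with a rational polytope of scenarios, with coefficients of any sign, on binary variables and $q$ unbounded integer variables. The least number of scenarios that preserve its feasible set is computable if and only if $q\le 1$.

**Keywords:** Robust optimization; Integer programming formulations; Relaxation complexity; Scenario reduction; Undecidability; 90C10

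## 1 Introduction

Robust integer programs often come with a very large number of constraints. In the framework of Bertsimas and Sim (2004), a single uncertain knapsack constraint stands for exponentially many deterministic ones. Klopfenstein and Nace (2007) study the resulting polyhedron and show that treating the scenarios together gives inequalities that no single scenario implies. In their examples, one extended cover inequality replaces all the scenario constraints. They conclude by asking for results on general robust polyhedra. A basic question of this kind is to find the smallest number of inequalities that define a given feasible set in its own variables.

For a set $X$ of integer points, this number is the *relaxation complexity* of $X$, introduced by Kaibel and Weltge (2015). Jeroslow (1975) had considered the version for 0-1 sets in which the variable bounds are not counted. That version is a finite problem. When all inequalities are counted, infinitely many integer points must be cut off, and it is not clear that any algorithm exists. The question goes back to Kaibel and Weltge (2015) and Weltge (2015).

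Averkov and Schymura (2022) give algorithms for finite sets in dimension at most three. They also treat finite sets that have an interior integer point, meet every residue class modulo 2, or have large lattice width. Averkov, Hojny and Schymura (2023) obtain computable bounds, and a polynomial algorithm in the plane. Aprile, Averkov, Di Summa and Hojny (2024) show that irrational coefficients can save inequalities, so that there are in fact two parameters to compute.

This paper shows that neither parameter is computable, even for 0-1 sets. The proof is a reduction from Hilbert's tenth problem, which Jeroslow (1973) used for integer programs with quadratic constraints. Here, however, the input is a finite list of points and every constraint is linear. The arithmetic has to be carried by the unknown inequalities, through the way they share the work of cutting off distant integer points.

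Several known ideas are used: the hiding sets of Kaibel and Weltge (2015), the parity example of Jeroslow (1975), an identity of Robinson (1949), and the classical encoding of products by collinear points (see Mnëv (1988)).

## 2 Problems and formulations

### 2.1 Relaxation complexity

A finite non-empty set $X\subseteq\mathbb Z^n$ is *lattice-convex* if $X=conv(X)\cap\mathbb Z^n$. Every non-empty subset of $\{0,1\}^n$ has this property. A *formulation* of $X$ is a system of linear inequalities whose integer solutions are exactly the points of $X$.

We denote by $rc(X)$ the least number of inequalities in a formulation, and by $rc_{\mathbb Q}(X)$ the least number in a rational one. Thus $rc(X)\le rc_{\mathbb Q}(X)$. The sets constructed below are full dimensional, so it makes no difference whether inequalities or facets are counted. A set is given by the list of its points.

**Theorem 1** *In each of the following settings, there is no algorithm that always stops, accepts when $rc_{\mathbb Q}(X)\le k$, and rejects when $rc(X)>k$:*

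*(i) the input consists of integers $n,k$ and a full dimensional set $X\subseteq\{0,1\}^n$;*

*(ii) $n$ and $k$ are suitable absolute constants, and the input is a finite full dimensional lattice-convex set $X\subseteq\mathbb Z^n$.*

*In particular, neither $rc$ nor $rc_{\mathbb Q}$ is computable in these settings.*

**Corollary 1** *Let $\kappa(n)$ be the least integer such that every non-empty $X\subseteq\{0,1\}^n$ has a formulation with $rc_{\mathbb Q}(X)$ inequalities and integer data of absolute value at most $\kappa(n)$. No computable function is an upper bound on $\kappa$.*

By contrast, integers of $O(n\log n)$ bits suffice if $2n$ more inequalities are allowed. Indeed, one can add the variable bounds and apply to each inequality the bound of Muroga, Toda and Takasu (1961) on the weights of threshold functions.

### 2.2 Scenarios of a robust constraint

Let $\Omega=\{0,1\}^p\times\mathbb Z^q$, and let $U\subseteq\mathbb R^{p+q}\times\mathbb R$ be a rational polytope, given by its vertices. The points of $U$ are the *scenarios*. For $U'\subseteq U$, let:

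$$X(U')=\{x\in\Omega \mid \forall (w,c)\in U':\ wx\le c\}.$$

We denote by $sc(U)$ the least cardinality of a set $U'\subseteq U$ with $X(U')=X(U)$. Here the bounds on the binary variables are not counted.

**Theorem 2** *Fix $q\ge0$, and let $p$ and $U$ be the input. Then $sc(U)$ is computable if and only if $q\le1$.*

## 3 Encoding arithmetic in a formulation

We first translate Diophantine equations into conditions on half-planes of $\mathbb R^2$. We then build sets of integer points whose smallest possible formulations must draw these half-planes in parallel two-dimensional slices of $\mathbb R^n$.

For an integer $r\ge1$, let $Q_r=\{1-r,\dots,r\}^2$, so that $Q_1=\{0,1\}^2$. We write $e_1,e_2$ for the unit vectors, $\mathbf 1=(1,1)$, and $\bar t=\mathbf 1-t$. The reflection $t\mapsto\bar t$ maps each $Q_r$ onto itself.

### 3.1 Arithmetic systems

Let $L\ge1$ be an integer. An *arithmetic system of range $L$* has positive integer unknowns $u_0,\dots,u_m$, with $u_0=1$, and finitely many equations of the forms:

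$$u_a=u_b+\ell\quad(\ell\in\{0,\dots,L\}),\qquad\qquad u_a=u_bu_c .$$

**Lemma 1** *Solvability is undecidable for arithmetic systems of range 1. It is also undecidable for a family of systems that differ only in one constant $\ell$ and in their range.*

**Proof:** We use the theorem of Davis, Putnam, Robinson and Matiyasevich (see Matiyasevich (1970), Davis (1973)). It provides an integer polynomial $f$ such that no algorithm decides, given $\nu\ge1$, whether $f(y_0,\dots,y_d)=0$ has a solution in positive integers with $y_0=\nu$.

Write this equation as $f_1=f_2$, where $f_1,f_2$ are non-zero polynomials with non-negative integer coefficients. Both are built from 1 and the variables by sums and products. Introduce an unknown for each intermediate result. For positive integers, as observed by Robinson (1949):

$$x+y=z\iff (xz+1)(yz+1)=z^2(xy+1)+1 .$$

Hence each sum can be replaced by equations of range 1 in further unknowns. Finally, $y_0=\nu$ can be expressed by a chain of equations of range 1, or by the single equation $y_0=u_0+(\nu-1)$, of range $\nu$. □

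### 3.2 Half-plane formulas

A *half-plane* is a set $\{t\in\mathbb R^2\mid st>\theta\}$, where $s=0$ is allowed. Both a half-plane and its complement are convex.

A *formula of range $L$* has finitely many variables, which stand for half-planes, and finitely many clauses. Two of the variables, $F_1$ and $F_2$, are distinguished. A *clause* is a disjunction of literals in one point $t$. A *literal* has the form $\psi(t)\in H$ or $\psi(t)\notin H$. Here $H$ is a variable, and $\psi(t)$ is either $\bar t$ or $t+\tau$ for a fixed $\tau\in\{-L,\dots,L\}^2$.

**Definition 1** *A global model assigns to each variable a half-plane with $s\in\mathbb Z^2$ and $\theta\in\frac12+\mathbb Z$, so that:*

- *every clause holds at every $t\in\mathbb Z^2$;*
- *for some integer $M\ge1$, $F_j=\{t\mid t_j>M-\frac12\}$ for $j=1,2$.*

**Definition 2** *A local model consists of an integer $\rho\ge L$ and a half-plane for each variable, such that:*

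- *every clause holds at each $t\in Q_\rho$ for which all its points $\psi(t)$ lie in $Q_\rho$;*
- *$F_1\cup F_2$ meets $Q_\rho$.*

**Proposition 1** *From an arithmetic system of range $L$, one can compute a formula of range $L$ with the following properties.*

*(i) If the system is solvable, the formula has a global model.*

*(ii) If the formula has a local model, the system is solvable.*

*(iii) There are at least six variables, and none occurs twice in a clause. The numbers of variables and clauses do not depend on $L$ or on the constants $\ell$.*

**Proof:** The variables are $V_a,W_a$ for $a\in\{0,\dots,m,*\}$, two variables $D,D'$, and two variables $A,B$ for each product equation. We set $F_1=V_*$ and $F_2=W_*$. Clauses are written as implications, and an equivalence stands for two clauses.

- **(C1)** For all $a$, including $*$: $t\in V_a\Rightarrow t+\tau\in V_a$ for $\tau\in\{e_1,\pm e_2\}$, and $t\in W_a\Rightarrow t+\tau\in W_a$ for $\tau\in\{e_2,\pm e_1\}$.
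- **(C2)** $t\in V_0\Leftrightarrow\bar t\notin V_0$, and $t\in W_0\Leftrightarrow\bar t\notin W_0$.
- **(C3)** $(t\in V_0,\ t-e_2\notin W_0)\Rightarrow t\in D$, and $(t\in W_0,\ t-e_1\notin V_0)\Rightarrow t\in D'$. Also $t\in D\Rightarrow t+\mathbf 1\in D$, and likewise for $D'$.
- **(C4)** For all $a$, including $*$: $t\in W_a\cap D\Rightarrow t\in V_a$, and $t\in V_a\cap D'\Rightarrow t\in W_a$.
- **(C5)** For $a\ne *$: $t\in V_a\Rightarrow t\in V_0$; $\ t\in W_a\Rightarrow t\in W_0$; $\ t\in V_*\Rightarrow t-e_1\in V_a$.
- **(C6)** For each equation $u_a=u_b+\ell$: $t\in V_a\Leftrightarrow t-\ell e_1\in V_b$.
- **(C7)** For each equation $u_a=u_bu_c$:

$$\begin{array}{ll}
(t+e_1\in V_0,\ t\notin W_0)\Rightarrow t\in A,\qquad & (t\notin V_0,\ t+e_2\in W_0)\Rightarrow t\in B,\\
(t\in V_b,\ t\notin W_a)\Rightarrow t\in A, & (t-e_1\notin V_b,\ t-e_2\in W_a)\Rightarrow t\in B,\\
(t-e_1\notin V_0,\ t\in W_c)\Rightarrow t\notin A, & (t\in V_0,\ t-e_2\notin W_c)\Rightarrow t\notin B.
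\end{array}$$

(i) Given a solution, let $u_*=M=1+\max_a u_a$. Take half-planes whose integer points are described by:

$$V_a:\ t_1\ge u_a,\qquad W_a:\ t_2\ge u_a,\qquad D:\ t_1\ge t_2,\qquad D':\ t_2\ge t_1,$$

$$A:\ u_bt_2\le(u_a-1)t_1,\qquad B:\ u_bt_2\ge(u_a+1)t_1 .$$

Relaxing these inequalities by $\frac12$ gives the form required in Definition 1. Clauses (C1) to (C6) are immediate.

The premises of the clauses for $A$ are the quadrants $\{t_1\ge0,\ t_2\le0\}$, $\{t_1\ge u_b,\ t_2\le u_a-1\}$ and $\{t_1\le1,\ t_2\ge u_c\}$. The first two lie in $A$. The third misses $A$, since $u_bu_c=u_a$. The same holds for $B$ and the quadrants $\{t_1\le0,\ t_2\ge0\}$, $\{t_1\le u_b,\ t_2\ge u_a+1\}$ and $\{t_1\ge1,\ t_2\le u_c\}$.

(ii) Consider a local model. By (C1), there are integers $\xi_a,\eta_a\in[1-\rho,\rho+1]$ such that, on $Q_\rho$, the set $V_a$ is given by $t_1\ge\xi_a$ and $W_a$ by $t_2\ge\eta_a$. Clause (C2) at $t=\mathbf 1$ gives $\xi_0=\eta_0=1$.

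By (C3), $(j,j)\in D\cap D'$ for $1\le j\le\rho$. Hence (C4) gives:

$$j\ge\xi_a\iff j\ge\eta_a\qquad(1\le j\le\rho).$$

Since $V_*$ or $W_*$ meets $Q_\rho$, taking $j=\rho$ shows that $\xi_*\le\rho$. For $a\neq *$, (C5) now gives $1\le\xi_a\le\rho-1$ and $\eta_a\ge1$. It follows that $\rho\ge2$ and $\xi_a=\eta_a$. Let $u_a$ be this common value.

Consider an equation $u_a=u_b+\ell$. Since $u_a-\ell\ge1-\rho$, (C6) applies at $(u_a,1)$ and gives $u_a\ge u_b+\ell$. It then applies at $(u_b+\ell,1)$ and gives the reverse inequality.

Consider an equation $u_a=u_bu_c$. If $u_bu_c<u_a$, then (C7) puts $(0,0)$ and $(u_b,u_bu_c)$ in $A$, and $(1,u_c)$ outside $A$. This contradicts convexity. If $u_bu_c>u_a$, then (C7) puts $(0,0)$ and $(u_b,u_a+1)$ in $B$, and $(1,0)$ and $(1,u_c)$ outside $B$. The two corresponding segments meet at $(1,(u_a+1)/u_b)$, which is again a contradiction.

(iii) Replace each repeated occurrence of a variable $H$ in a clause by a new variable $H'$, and add the clauses $t\in H\Leftrightarrow t\in H'$. This preserves (i) and (ii). The other assertions are clear from the construction. □

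### 3.3 Rows, sites and links

From now on, a formula given by Proposition 1 is fixed. We define rows, which are names for the inequalities of a formulation, and sites, which are names for copies of $\mathbb Z^2$.

There are two *variable rows* $H^+,H^-$ for each variable $H$, and four *walls* $g_j^+,g_j^-$ ($j=1,2$). Together they are the *main rows*. The set $S$ of *sites* consists of the following distinct elements:

- two sites $o_H,\bar o_H$ for each variable $H$;
- one site for each clause;
- two sites $z_1,z_2$, where $z_j$ is given the single literal $t\in F_j$;
- one site $h(i)$ for each main row $i$, called its *home*.

Let $N=|S|$. We have $N\ge24$.

Let $\Sigma=Q_1+Q_L=\mathbf 1+\{-L,\dots,L\}^2$. A *link* is a triple $(z,z',\sigma)$ with distinct sites $z,z'$ and $\sigma\in\Sigma$. It will forbid any inequality to cut off both the point $t$ of site $z$ and the point $\sigma-t$ of site $z'$.

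Let $C$ be a clause site or one of $z_1,z_2$. Each literal of $C$ receives a row and a link:

| literal | row | link |
|---|---|---|
| $t+\tau\in H$ | $H^+$ | $(C,\bar o_H,\mathbf 1-\tau)$ |
| $t+\tau\notin H$ | $H^-$ | $(C,\bar o_H,\mathbf 1-\tau)$ |
| $\bar t\in H$ | $H^-$ | $(C,o_H,\mathbf 1)$ |
| $\bar t\notin H$ | $H^+$ | $(C,o_H,\mathbf 1)$ |

A row *serves* a site in the following cases only:

- $H^+$ and $H^-$ serve $o_H$ and $\bar o_H$;
- the row of a literal of $C$ serves $C$;
- $g_j^+$ serves $h(g_j^-)$, and $g_j^-$ serves $h(g_j^+)$ and $z_j$.

The complete list of links is:

- **(L1)** $(o_H,\bar o_H,\mathbf 1)$ for each variable $H$, and $(h(g_j^+),h(g_j^-),\mathbf 1)$ for $j=1,2$;
- **(L2)** the links of the table;
- **(L3)** $(h(i),z,\sigma)$ for each main row $i$, each site $z\ne h(i)$ not served by $i$, and each $\sigma\in\Sigma$.

The intended behaviour of the rows of $H$ at a point $t\in\mathbb Z^2$ is:

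$$\begin{array}{l}
H^+\text{ cuts }(o_H,t)\iff H^-\text{ cuts }(\bar o_H,\bar t)\iff t\in H,\\
H^-\text{ cuts }(o_H,t)\iff H^+\text{ cuts }(\bar o_H,\bar t)\iff t\notin H.
\end{array}\tag{1}$$

Consider a literal on $\psi(t)$, with row $i$ and link $(C,z,\sigma)$. If (1) holds at the point $\psi(t)$, then each line of the table gives:

$$\text{the literal is true at }t\iff i\text{ does not cut }(z,\sigma-t).\tag{2}$$

**Lemma 2** *Suppose that the formula has a global model. Then there are vectors $s_i\in\mathbb Z^2$ and rationals $\theta_i(z)$, for all main rows $i$ and sites $z$, such that $s_{g_j^\pm}=\pm e_j$ and:*

*(a) for each $z\in S$ and $t\in\mathbb Z^2$, some main row $i$ satisfies $s_it>\theta_i(z)$;*

*(b) for each link $(z,z',\sigma)$ and each main row $i$: $\theta_i(z)+\theta_i(z')\ge s_i\sigma$.*

**Proof:** In this proof, $i$ cuts $(z,t)$ when $s_it>\theta_i(z)$. We call $\theta_i(z)$ the offset of $i$ at $z$.

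Let $H=\{t\mid st>\theta\}$ in the model. Give $H^+$ the vector $s$, the offset $\theta$ at $o_H$, and the offset $s\mathbf 1-\theta$ at $\bar o_H$. Give $H^-$ the opposite vector and offsets. The boundary lines contain no integer point, so (1) holds on $\mathbb Z^2$.

For a literal with row $i$ and link $(C,z,\sigma)$, set $\theta_i(C)=s_i\sigma-\theta_i(z)$. This is well defined, since no variable occurs twice in $C$. By (2), $i$ cuts $(C,t)$ exactly when the literal is true at $t$. Thus (a) holds at the sites $o_H,\bar o_H$ and at the clause sites.

Give $g_j^+$ the offset $\frac12-M-L$ at $h(g_j^+)$ and the offset $\frac12+M+L$ at $h(g_j^-)$. Give $g_j^-$ the opposite offsets at these two sites, and the offset $-M$ at $z_j$. Then (a) holds at both homes. It also holds at $z_j$, where $g_j^-$ cuts the points with $t_j<M$ and $F_j^+$ cuts the others.

Now choose large integers $\Theta_1,\Theta_2,\Theta_3$, in this order. All remaining offsets of the walls are $\Theta_1$. Each variable row has the offset $-\Theta_2$ at its home, and its remaining offsets are $\Theta_3$. At the home of a variable row $i$, the walls cut all points with $\|t\|_\infty>\Theta_1$. Row $i$ cuts the others when $\Theta_2>\|s_i\|_1\Theta_1$. This proves (a).

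We check (b) for a variable row $i$. It holds if one of the two offsets is $\Theta_3$. Otherwise, each end of the link is $h(i)$ or is served by $i$. No link joins $h(i)$ to a site served by $i$. A link between two sites served by $i$ is either $(o_H,\bar o_H,\mathbf 1)$ or the link of a literal with row $i$. In both cases (b) is an equality.

For a wall $g_j^\pm$, (b) holds if one of the offsets is $\Theta_1$. It is an equality for the link $(h(g_j^+),h(g_j^-),\mathbf 1)$. The only remaining case is that of $g_j^-$ and a link $(h(g_j^+),z_j,\sigma)$. There (b) reads $L-\frac12\ge-\sigma_j$, which holds since $\sigma_j\ge1-L$. □

### 3.4 Embedding in the cube

Let $n=5N+2$. A point of $\mathbb R^n$ is written $(\lambda,t)$, with $t\in\mathbb R^2$. The vector $\lambda$ has five *blocks* $\lambda^\beta\in\mathbb R^S$, indexed by $\beta\in\{\circ\}\cup Q_1$. A *layer* is a vector $\lambda\in\{0,1\}^{5N}$, and its blocks are viewed as subsets of $S$. Each site $z$ is identified with the layer whose five blocks equal $\{z\}$.

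We add a *cover row* $(\beta,Y)$ for each block $\beta$ and each set $Y\subseteq S$ of odd cardinality at least 3. Fix a site $z_0$. The home of $(\beta,Y)$ is the layer whose block $\beta$ is $Y$ and whose other blocks are $\{z_0\}$. Cover rows serve nothing.

The sites and the homes of the cover rows are called *places*. Let $k$ be the total number of main rows and cover rows. Define:

$$X^+=\{(\lambda,t)\in\{0,1\}^{5N}\times Q_L\mid\text{some block of }\lambda\text{ has even cardinality}\}.$$

No point of $X^+$ has a place as its layer. The set $X^-\subseteq X^+$ consists of points of two kinds.

- **First kind.** All $(\lambda,t)\in X^+$ in which every block is a singleton or a non-empty even set.
- **Second kind.** For each link $(z,z',\sigma)$, choose $\beta\in Q_1$ with $\sigma-\beta\in Q_L$, and take the two points:

$$\begin{array}{llll}
\lambda^\circ=\emptyset, & \lambda^\beta=\{z,z'\}, & \text{other blocks }\{z\}, & t=\beta;\\
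\lambda^\circ=\{z,z'\},\quad & \lambda^\beta=\emptyset, & \text{other blocks }\{z'\},\quad & t=\sigma-\beta.
\end{array}\tag{3}$$

The set $X^-$ is full dimensional. Indeed, if four blocks are fixed to non-empty even sets, the fifth can be any singleton or pair, and $t$ can be any point of $Q_1$.

**Lemma 3** *Let $z,z'$ be distinct places and $\sigma\in\Sigma$. Suppose that $(z,z',\sigma)$ is a link, or that one of $z,z'$ is the home of a cover row. Then, for every $t$, no linear inequality valid for $X^-$ is violated by both $(z,t)$ and $(z',\sigma-t)$.*

**Proof:** It suffices to write $(z+z',\sigma)$ as the sum of two points of $X^-$. For a link, these are the points (3).

In the other case, consider a block in which $z$ or $z'$ has at least three elements. There is at least one such block. The two sets in this block are odd and distinct; call them $Y,Y'$, with $|Y|\ge|Y'|$. Move an element of $Y\setminus Y'$ from $Y$ to $Y'$. Both sets become even and are non-empty, and the sum of the two layers is unchanged.

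Do this in every such block, and write $\sigma$ as a sum of two points of $Q_L$. This gives two points of the first kind. □

### 3.5 From a global model to a formulation

**Proposition 2** *If the formula has a global model, there is a polytope $P$ defined by $k$ rational inequalities such that $X^-\subseteq P\cap\mathbb Z^n\subseteq X^+$.*

**Proof:** Let $\delta_\beta=\sum_{z\in S}\lambda_z^\beta-1$, and let $\delta$ be the sum of the five quantities $\delta_\beta$. With the data of Lemma 2 and a large integer $\Theta$, the inequality of a main row $i$ is:

$$s_i\Big(t-\sum_{\beta\in Q_1}\delta_\beta\,\beta\Big)\le\sum_{z\in S}\theta_i(z)\lambda_z^\circ+\Theta\,\delta .\tag{4}$$

For the cover rows, identify $S$ with $\mathbb Z/N\mathbb Z$. The $2N$ sets $Y_z=\{z,z+1,z+2\}$ and $Y'_z=\{z+1,z+2,z+4\}$ are distinct. Let $\gamma_{Y,z}=2N$ if $Y\in\{Y_z,Y'_z\}$, and $\gamma_{Y,z}=1$ otherwise.

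Choose a map $\chi:S\to(\mathbb Z/2\mathbb Z)^2$ that takes each value at least four times, and let $\chi(Y)=\sum_{z\in Y}\chi(z)$. Denote the four functions

$$t_1-L,\qquad 1-L-t_1,\qquad t_2-L,\qquad 1-L-t_2$$

by $\varphi_\alpha(t)$, $\alpha\in(\mathbb Z/2\mathbb Z)^2$. An integer point $t$ lies in $Q_L$ exactly when all four are non-positive. For $\varepsilon\ge0$, the inequality of the cover row $(\beta,Y)$ is:

$$\sum_{z\in Y}\gamma_{Y,z}(1-\lambda_z^\beta)+\sum_{z\notin Y}\gamma_{Y,z}\lambda_z^\beta\ \ge\ 1+\varepsilon\,\varphi_{\chi(Y)}(t).\tag{5}$$

Up to complementing variables, this is a perturbed cover inequality that excludes $\lambda^\beta=Y$. Let $P_\varepsilon$ be defined by the $k$ inequalities (4) and (5).

*a. We have $X^-\subseteq P_\varepsilon$.* At a point of $X^-$, no block is an odd set with three or more elements, and $t\in Q_L$. Hence (5) holds. Points of the first kind have $\delta\ge1$, so they satisfy (4) for large $\Theta$. At the two points (3), inequality (4) reads $0\le0$ and $s_i\sigma\le\theta_i(z)+\theta_i(z')$. The latter is Lemma 2(b).

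*b. The set $P_0$ is bounded, and its integer points have $\lambda\in\{0,1\}^{5N}$.* Let $v$ be the largest distance from a coordinate of $\lambda^\beta$ to $[0,1]$. Suppose that $v\ge1$ and that it is attained at $z$. Use $Y=Y_z$ if $\lambda_z^\beta=1+v$, and $Y=Y'_z$ if $\lambda_z^\beta=-v$. The left-hand side of (5) is then at most $-2Nv+(N-1)(1+v)<0$. Thus all coordinates of $\lambda$ lie in $(-1,2)$ on $P_0$. The four walls then bound $t$.

*c. For small rational $\varepsilon>0$, every integer point of $P_\varepsilon$ lies in $P_0$.* Take a compact convex neighbourhood $R$ of $P_0$ containing no further integer point. By compactness, $P_\varepsilon$ misses the boundary of $R$ for small $\varepsilon$. Since $P_\varepsilon$ is convex and contains $X^-\subseteq P_0$, it lies in $R$. Fix such an $\varepsilon$, and let $P=P_\varepsilon$.

*d. We have $P\cap\mathbb Z^n\subseteq X^+$.* Let $(\lambda,t)$ be an integer point of $P$. By b. and c., $\lambda$ is a layer satisfying (5) with $\varepsilon=0$. Hence each block is even or a singleton.

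If all blocks were singletons, with $\lambda^\circ=\{z\}$, then (4) would give $s_it\le\theta_i(z)$ for all $i$. This contradicts Lemma 2(a). If all blocks had at most one element and one of them were empty, then $\delta\le-1$. The sum of the inequalities (4) for $g_1^+$ and $g_1^-$ does not involve $t$, and it would be violated for large $\Theta$.

So some block $\lambda^\beta$ is a non-empty even set $E$. For $z\in S$, consider the odd set $Y=E\triangle\{z\}$. It is a singleton for at most two values of $z$. It belongs to $\{Y_z,Y'_z\}$ for at most one value, since this requires $E=\{z+1,z+2\}$ or $E=\{z,z+1,z+2,z+4\}$.

For every other $z$, the left-hand side of (5) for $(\beta,Y)$ equals 1. Therefore $\varphi_{\chi(E)+\chi(z)}(t)\le0$. As $\chi$ takes each value at least four times, all four functions are non-positive at $t$. Hence $t\in Q_L$ and $(\lambda,t)\in X^+$. □

### 3.6 From a formulation to a local model

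An inequality that is not parallel to the $t$-plane cuts off distant points in every site, including those it is not meant to serve. The main step below finds a box in which this does not happen, and which is still large enough to meet $F_1\cup F_2$.

**Proposition 3** *Let $P$ be defined by at most $k$ real inequalities, and suppose that:*

$$X^-\subseteq P\cap(\{0,1\}^{5N}\times\mathbb Z^2)\subseteq X^+ .$$

*Then there are exactly $k$ inequalities, and the formula has a local model.*

**Proof:** We say that an inequality cuts the points that violate it. Every point $(z,t)$, with $z$ a place and $t\in\mathbb Z^2$, is cut by some inequality.

*a. Naming the inequalities.* Let $t^i=\mathbf 1$ for $i\in\{g_1^-,g_2^-\}$, and $t^i=(0,0)$ for all other rows. By Lemma 3, no inequality cuts two of the $k$ points $(h(i),t^i)$. Indeed, (L1) applies to the pair $g_j^+,g_j^-$, (L3) applies to any other pair of main rows, and the second case of the lemma applies when a cover row is involved.

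Hence there are exactly $k$ inequalities, and they correspond one-to-one to these points. We give the name $i$ to the inequality that cuts $(h(i),t^i)$.

*b. Choosing the box.* Suppose that every row $i$ cuts all of $\{h(i)\}\times\mathbb Z^2$. Then no inequality depends on $t$. So $P$ contains $\{\lambda\}\times\mathbb Z^2$ for each layer $\lambda$ occurring in $X^-$, contrary to the hypothesis. Hence there is a least integer $\rho\ge L$ such that some row $i$ does not cut all of $\{h(i)\}\times Q_\rho$. We claim:

$$\text{if $z$ is a place, $t\in Q_\rho$ and $i$ cuts $(z,t)$, then $z=h(i)$ or $i$ serves $z$.}\tag{6}$$

Let $z\ne h(i)$ be a place not served by $i$, and let $t\in Q_\rho$. Lemma 3 applies to $h(i)$, $z$ and every $\sigma\in\Sigma$. It is therefore enough to find $t'$ such that $i$ cuts $(h(i),t')$ and $t+t'\in\Sigma$.

If $\rho=L$, take $t'=t^i$. If $\rho>L$, then $i$ cuts all of $\{h(i)\}\times Q_{\rho-1}$, by the minimality of $\rho$. Take $t'\in Q_{\rho-1}$ with $\|t'-\bar t\|_\infty\le1$. Then $t+t'\in\mathbf 1+\{-1,0,1\}^2\subseteq\Sigma$. This proves (6).

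*c. The clauses hold.* Assign to each variable $H$ the half-plane of all $t\in\mathbb R^2$ such that $H^+$ cuts $(o_H,t)$. Let $t\in Q_\rho$. By (6), each of the points $(o_H,t)$ and $(\bar o_H,\bar t)$ is cut by $H^+$ or $H^-$. By (L1), neither row cuts both. Hence (1) holds on $Q_\rho$.

Consider a clause $C$ and a point $t\in Q_\rho$ whose points $\psi(t)$ all lie in $Q_\rho$. By (6), $(C,t)$ is cut by the row $i$ of some literal of $C$. Let $(C,z,\sigma)$ be the link of this literal. By Lemma 3, $i$ does not cut $(z,\sigma-t)$. By (2), the literal is true at $t$.

*d. The set $F_1\cup F_2$ meets $Q_\rho$.* By the choice of $\rho$, some point $(h(i),t)$ with $t\in Q_\rho$ is not cut by $i$. By (6), it is cut by a row that serves $h(i)$. Only the homes of walls are served, so $i$ is $g_j^+$ or $g_j^-$ for some $j$.

If $i=g_j^+$, then $g_j^-$ cuts $(h(g_j^+),t)$. If $i=g_j^-$, then $g_j^+$ cuts $(h(g_j^-),t)$. By (L1) it does not cut $(h(g_j^+),\bar t)$, and so $g_j^-$ does. In both cases, $g_j^-$ cuts a point $(h(g_j^+),y)$ with $y\in Q_\rho$.

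Since $g_j^+$ does not serve $z_j$, the triple $(h(g_j^+),z_j,\mathbf 1)$ is a link. Hence $g_j^-$ does not cut $(z_j,\bar y)$. By (6), this point is cut by $F_j^+$. As in c., the literal of $z_j$ is true at $\bar y$, that is, $\bar y\in F_j$. □

## 4 Proofs of the main results

**Proof of Theorem 1:** Given an arithmetic system, compute its formula, the integers $n,k$, and the sets $X^-,X^+$. Then compute the finite family $\mathcal X$ of lattice-convex sets $X$ with $X^-\subseteq X\subseteq X^+$. All of them are full dimensional.

If the system is solvable, Propositions 1 and 2 show that some $X\in\mathcal X$ has $rc_{\mathbb Q}(X)\le k$. If it is not, Propositions 1 and 3 show that every $X\in\mathcal X$ has $rc(X)>k$. An algorithm as in the theorem, run on all members of $\mathcal X$, would thus decide solvability.

For systems of range 1, we have $X^+\subseteq\{0,1\}^n$, and Lemma 1 gives (i). For the second family of Lemma 1, the integers $n$ and $k$ are constant by Proposition 1(iii). This gives (ii). □

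The $k$ points in step a. of the proof of Proposition 3 form a hiding set, in the sense of Kaibel and Weltge (2015), for each $X\in\mathcal X$. So it is even undecidable whether the lower bound from a given hiding set is attained.

**Proof of Corollary 1:** One can decide whether a rational system is a formulation of a finite non-empty set $X$. An unbounded rational polyhedron has no integer point or infinitely many, and the integer points of a bounded one can be listed. A computable bound on $\kappa$ would therefore allow $rc_{\mathbb Q}(X)$ to be computed by enumeration, contradicting Theorem 1(i). □

**Proof of Theorem 2:** Let $q=2$; larger values follow by adding variables with zero coefficients. Take a system of range 1, and let $\Omega=\{0,1\}^{5N}\times\mathbb Z^2$. For $X\in\mathcal X$, let $U_X$ be the convex hull of the pairs $(w,c)$ in a rational linear description of $conv(X)$. Then $X(U_X)=X$.

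By Farkas' lemma, every inequality with non-zero left-hand side that is valid for $X$ is implied by a single scenario of $U_X$. Hence $sc(U_X)\le rc(X)$. So if the system is solvable, $sc(U_X)\le k$ for some $X\in\mathcal X$. Conversely, if $sc(U_X)\le k$, then Proposition 3 applies to the selected scenarios, and the system is solvable. Thus $sc$ is not computable.

Now let $q=1$, which includes the case $q=0$. The argument is in the spirit of the treatment of parallel lines by Averkov and Schymura (2022). The vertices of $U$ always define $X(U)$, so it suffices to decide whether a given number of scenarios is enough.

Up to a positive factor, a scenario is a non-negative combination of the vertices of $U$ with positive total weight. Scale it so that the coefficient of the integer variable $t$ is $-1$, $0$ or $1$, and enumerate these choices. For each $\lambda\in\{0,1\}^p$, compute the integer interval $I_\lambda=\{t\mid(\lambda,t)\in X(U)\}$. The scenarios define $X(U)$ exactly when the following holds for every $\lambda$:

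- If $I_\lambda\ne\emptyset$, each of the at most two integers adjacent to $I_\lambda$ is cut by some scenario.
- If $I_\lambda=\emptyset$, either a scenario with coefficient 0 cuts $(\lambda,0)$, or there is an integer $m_\lambda$ such that a scenario with coefficient $-1$ cuts $(\lambda,m_\lambda)$ and one with coefficient 1 cuts $(\lambda,m_\lambda+1)$.

This is a Boolean combination of rational linear inequalities in the real weights and the integers $m_\lambda$. Fourier–Motzkin elimination of the weights leaves finitely many integer linear feasibility problems, which are decidable. □

## 5 Conclusion

The smallest number of linear inequalities that define a listed set of 0-1 points cannot be computed, with real or with rational coefficients. The same holds for finite sets of integer points in a fixed dimension. For robust constraints with a polytope of scenarios, exact scenario reduction is decidable with binary variables and one unbounded integer variable, and undecidable with two.

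No attempt has been made to minimize the dimension in Theorem 1(ii), and the first dimension in which $rc$ is not computable remains unknown. The 0-1 sets constructed here are not closed under decreasing coordinates. The results therefore leave open whether relaxation complexity is computable for robust knapsack sets with non-negative weights, and in particular for those of the Bertsimas–Sim model.
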